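\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\amin}{a_{\mathrm{min}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}
\title{Strict Lyapunov functions for the multi-dimensional linear damped wave equation under the geometric control condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct, by multipliers, a strict Lyapunov function for the damped wave equation on any smooth compact connected Riemannian manifold, without boundary or with Dirichlet conditions. The damping is bounded, nonnegative, and bounded away from zero on an open set satisfying the geometric control condition. On flat tori the function and its decay rate are given by closed formulas, which answers a question of Coron. For smooth dampings we also obtain a purely local quadratic Lyapunov function in a Sobolev space of high enough order. On the two-dimensional torus, this order cannot be chosen independently of the damping.
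\end{abstract}

\noindent \textbf{Keywords:} Damped wave equation; strict Lyapunov function; geometric control condition; multiplier method.

\noindent \textbf{2020 Mathematics Subject Classification:} 93D30; 35L05; 93C20; 58J45.

\section{Introduction and assumptions}

Let $\Omega$ be a smooth compact connected Riemannian manifold of dimension $d\geq1$, with a smooth, possibly empty, boundary $\partial\Omega\subset\Omega$. We study the real-valued solutions of
\begin{equation}\label{wave}
\left\{
\begin{array}{l}
y_{tt}-\Delta y+a(x)y_t=0,\quad t\geq0,\quad x\in\Omega,\\
y(t,x)=0,\quad t\geq0,\quad x\in\partial\Omega.
\end{array}\right.
\end{equation}
Our hypotheses are that, for some open subset $\omega$ of $\Omega$ and some $\amin>0$ and $T>0$,
\begin{gather}
a\in L^\infty(\Omega),\qquad a\geq0\ \text{ a.e. in }\Omega,\qquad a\geq\amin\ \text{ a.e. in }\omega,\label{hyp-a}\\
\text{every generalized ray of length $T$ meets $\omega$.}\label{gcc}
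\end{gather}
Property \eqref{gcc} is the geometric control condition of \cite{RT,BLR}. Without boundary the rays are the geodesics; the general definition is recalled in Section~\ref{sec:escape}. The energy and its time derivative are
\begin{equation}\label{energy}
E(y,y_t)=\frac12\int_\Omega\left(|\nabla y|^2+y_t^2\right),\qquad \dot E=-\int_\Omega a\,y_t^2 .
\end{equation}
Thus $E$ is a Lyapunov function, but not a strict one. For $\Omega=[0,L]$, Coron \cite{Coron} found a strict one of the form
\begin{equation}\label{coron}
E(y,y_t)+\varepsilon\int_0^L(py+qy_x)y_t\,dx+C\,E(h,y),\qquad h_{xx}=y_t+ay,\quad h\in H^1_0(0,L).
\end{equation}
He asked whether exponential stability on $\T^2$ under \eqref{hyp-a}--\eqref{gcc} can also be derived from an explicit strict Lyapunov function. We show that it can, and we extend the construction to every $\Omega$ satisfying the above hypotheses. The function $h$ in \eqref{coron} is a time primitive of $y$. We use finitely many successive primitives. Each one is smoother than the previous one, so multipliers of high order become available for finite-energy solutions. Such multipliers can distinguish directions of propagation as finely as \eqref{gcc} requires.

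The results are presented in the following order.
\begin{enumerate}
\item Section~\ref{sec:prelim} sets up the Cauchy problem and the primitives.
\item Section~\ref{sec:torus} deals with flat tori of any dimension. Theorem~\ref{th:torus} gives closed formulas for the Lyapunov function and for all the constants. The proof uses only integrations by parts and the Parseval identity.
\item Section~\ref{sec:manifold} deals with an arbitrary $\Omega$, with or without boundary (Theorem~\ref{th:manifold}). The Lyapunov function is a finite sum of energies and of classical multiplier terms applied to derivatives of the primitives. The proof relies on elliptic estimates, including the Lebeau--Robbiano spectral inequality, and not on observability or propagation theorems for waves. Here we do not obtain closed formulas for the constants.
\item Section~\ref{sec:local} concerns local quadratic Lyapunov functions. For smooth $a$, one exists in $H^{m+1}\times H^m$ for some $m$ (Theorem~\ref{th:local}). On $\T^2$, no $m$ works for all such $a$ (Theorem~\ref{th:order}). On an interval with a narrow interior damping, no local function with $C^1$ coefficients exists in the energy space (Theorem~\ref{th:oned}), so the nonlocal term of \eqref{coron} cannot be dispensed with.
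\item Section~\ref{sec:conclusion} lists some remaining questions.
\end{enumerate}

Three comments place these results in the literature.
\begin{enumerate}
\item Once exponential stability is known, $\int_0^\infty E(y(t),y_t(t))\,dt$ is a Lyapunov function \cite{Datko}; see \cite{MCP} for applications of such abstract functions. They require solving the evolution problem, and they presuppose the stability to be proved. As in \cite{Coron}, our purpose is to avoid both.
\item Multipliers built from a function that increases along rays, called an escape function, go back to Morawetz, Ralston and Strauss \cite{MRS} in exterior domains. Miller \cite{Miller} expressed the geometric control condition through escape functions, and showed that first-order differential multipliers do not reach it in general. These two papers are the closest to Section~\ref{sec:manifold} and to Theorem~\ref{th:order}.
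\item Constructive proofs of observability under geometric control are known. Laurent and L\'eautaud \cite{LL} use the Egorov theorem and quantitative unique continuation. In $\R^d$, Green, Jaye and Mitkovski \cite{GJM} use uncertainty principles, and Jaye and Sethi \cite{JS} treat in this way some rough dampings on $\T^2$ that are not covered by \eqref{hyp-a}. Like Section~\ref{sec:torus}, the last two works separate directions in Fourier space. None of the three constructs a Lyapunov function.
\end{enumerate}

\section{Well-posedness, exponential stability and time primitives}\label{sec:prelim}

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$. If $\partial\Omega=\emptyset$, then $H^1_0$ means $H^1$. The state space is
\[
H:=H^1_0\times L^2\ \text{ if }\partial\Omega\neq\emptyset,\qquad
H:=\Big\{(f,g)\in H^1\times L^2:\int_\Omega(g+af)=0\Big\}\ \text{ if }\partial\Omega=\emptyset .
\]
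In both cases $\sqrt E$ is equivalent on $H$ to the $H^1\times L^2$ norm. By the Lumer--Phillips theorem, the operator $\A(f,g):=(g,\Delta f-ag)$, with domain $H\cap(H^2\times H^1_0)$, generates a contraction semigroup on $H$. Its trajectories are the weak solutions of \eqref{wave}. Those starting in $D(\A)$ are the strong solutions.

\begin{definition}
For a continuous quadratic form $V$ on $H$ and $(f,g)\in D(\A)$, let $\dot V(f,g):=V'(f,g)\A(f,g)$. We call $V$ a strict Lyapunov function if $cE\leq V\leq CE$ on $H$ and $\dot V\leq-\gamma V$ on $D(\A)$, for some $c,C,\gamma>0$.
\end{definition}

By density, $e^{\gamma t}V$ is then nonincreasing along every weak solution. Hence $E$ decays exponentially, which under \eqref{hyp-a}--\eqref{gcc} is the theorem of \cite{RT,BLR}. All time derivatives below are computed along strong solutions.

Let $\Pi$ be the orthogonal projection onto $\ker\Delta$: it is the mean value if $\partial\Omega=\emptyset$, and $0$ otherwise. Let $G$ be the inverse of $\Delta$ on $(\ker\Delta)^\perp$, extended by $0$ on $\ker\Delta$. Let $\lambda_1^2$ be the first positive eigenvalue of $-\Delta$, so that $\|G\|=\lambda_1^{-2}$.

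The operator $\A$ is invertible. Indeed, $\A^{-1}(f,g)=(h,f)$, where $h$ is $G(g+af)$ plus, if $\partial\Omega=\emptyset$, the constant for which $\int(f+ah)=0$. We define the \emph{primitives} $h_k$ of $(f,g)$ by $(h_k,h_{k-1}):=\A^{-k}(f,g)$, $k\geq0$. They are found by solving Poisson equations:
\begin{equation}\label{prim}
h_{-1}=g,\quad h_0=f,\qquad \Delta h_{k+1}=h_{k-1}+ah_k,\qquad \Pi h_{k-1}=-\Pi(ah_k)\qquad(k\geq0).
\end{equation}
Since $\A^{-1}$ commutes with the semigroup, along a solution each $h_k$, $k\geq0$, solves \eqref{wave} and $\partial_th_k=h_{k-1}$. With $E_k:=E(h_k,h_{k-1})$, so that $E_0=E$, we get from \eqref{energy}
\begin{equation}\label{dotEk}
\frac{d}{dt}\sum_{k=0}^NE_k=-\D_N,\qquad \D_N:=\sum_{k=0}^N\int_\Omega a\,h_{k-1}^2 .
\end{equation}
The functional $E_1$ and its dissipation law are those of \cite{Coron}, where $E_1$ is denoted by $E_0$.

Let $\bar a$ be the mean of $a$, and let $\beta_0:=1+\|a\|_\infty/\lambda_1$. We have $\bar a\,\Pi f=-\Pi(g+a(1-\Pi)f)$, hence $\|f\|\leq(\lambda_1^{-1}+\beta_0/\bar a)\sqrt{2E}$. Moreover, $\sqrt{2E_1}\leq\|f\|+\lambda_1^{-1}\|g+af\|$. Therefore
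\begin{equation}\label{beta}
E_k\leq\beta^{2k}E,\qquad \beta:=\lambda_1^{-1}+\beta_0\left(\lambda_1^{-1}+\beta_0/\bar a\right).
\end{equation}

The next lemma describes what the dissipation in \eqref{dotEk} controls. It does not use \eqref{gcc}.

\begin{lemma}\label{lem:diss}
Let $b_j:=\amin^{-1/2}+\|a\|_\infty^{1/2}\sum_{i=0}^j\lambda_1^{-2i}$. For $k\geq-1$ and $j\geq0$,
\[
\|G^j(1-\Pi)h_k\|_{L^2(\omega)}\leq b_j\,\D_{k+2j+2}^{1/2}.
\]
\end{lemma}
\begin{proof}
By \eqref{prim}, $Gh_k=(1-\Pi)h_{k+2}-G(ah_{k+1})$. Iterating, and using the last identity in \eqref{prim},
\[
G^j(1-\Pi)h_k=h_{k+2j}+\Pi(ah_{k+2j+1})-\sum_{i=1}^jG^i(ah_{k+2j-2i+1}).
\]
We conclude with $\|h_l\|^2_{L^2(\omega)}\leq\amin^{-1}\int ah_l^2$ and $\|ah_l\|^2\leq\|a\|_\infty\int ah_l^2$.
\end{proof}

\section{Construction of an explicit strict Lyapunov function on flat tori}\label{sec:torus}

In this section $\Omega=\R^d/\Gamma$, where $\Gamma$ is a lattice. By \eqref{gcc} and the compactness of $\Omega\times S^{d-1}$, there is $r\in(0,\min\{1,T\}]$ such that
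\begin{equation}\label{Tr}
\text{every closed segment of length $T$ meets }F:=\{x:B(x,3r)\subset\omega\}.
\end{equation}
We set
\[
\delta(x):=\dist(x,F),\qquad U_s:=\{\delta<s\},\qquad K:=T/r\geq1,\qquad n:=1+\lfloor4(d-1)K^2\rfloor .
\]
Note that $U_{3r}\subset\omega$. We abbreviate $\|v\|_{L^2(U_s)}$ to $|v|_s$.

\subsection{Multiplier terms}

For $\theta\in S^{d-1}$, write $\partial_\theta:=\theta\cdot\nabla_x$ and $\nabla^\perp:=\nabla_x-\theta\partial_\theta$. Our weights are
\begin{equation}\label{qp}
q(x,\theta):=\min_{s\geq0}\big(s+K\delta(x-s\theta)\big),\qquad p:=2K\zeta^2,\qquad \zeta:=\min\{1,(2-\delta/r)_+\}.
\end{equation}
By \eqref{Tr}, $0\leq q\leq T$. The function $q$ is continuous, and $K$-Lipschitz in $x$. On the open set $\{\delta>r\}$ we have $K\delta>T$, so the minimum is not attained near $s=0$. There, $q(x+t\theta,\theta)=q(x,\theta)+t$ for small $|t|$. Consequently, for each $\theta$,
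\begin{equation}\label{qprop}
|\nabla q|\leq K,\qquad \partial_\theta q\geq1-2K\zeta^2\qquad\text{a.e. in }\Omega .
\end{equation}

To select the waves travelling in directions close to $\pm\theta$, we use $R_\theta:=\partial_\theta^{2n}G^n$. This is the Fourier multiplier with symbol $(\theta\cdot\xi/|\xi|)^{2n}$ for $\xi\neq0$, and $0$ for $\xi=0$. Let $\sigma$ be the rotation-invariant measure on $S^{d-1}$ such that $\int\theta_1^{4n}d\sigma=1$. The moments of $\sigma$ satisfy $\int\theta_1^{2j+2}d\sigma=\frac{2j+1}{2j+d}\int\theta_1^{2j}d\sigma$. Hence $\sigma(S^{d-1})\leq d^{2n}$ and, by the Parseval identity,
\begin{equation}\label{parseval}
\int\|R_\theta v\|^2d\sigma=\|(1-\Pi)v\|^2,\qquad
\int\|\nabla^\perp R_\theta v\|^2d\sigma=\frac{d-1}{4n+d}\|\nabla v\|^2\leq\frac{\|\nabla v\|^2}{16K^2}.
\end{equation}
We define
\begin{equation}\label{Mtorus}
M(f,g):=\int_{S^{d-1}}\int_\Omega\big(p\,R_\theta f+q\,\partial_\theta R_\theta f\big)R_\theta g\,dx\,d\sigma(\theta).
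\end{equation}
Let $\kappa:=T+2K/\lambda_1$. If $w$ has mean zero, then $\|pw+q\partial_\theta w\|\leq\kappa\|\nabla w\|$. So \eqref{parseval} gives
\begin{equation}\label{Mbound}
|M|\leq\kappa E.
\end{equation}

We now differentiate $M$. For fixed $\theta$, the function $w:=R_\theta y$ solves $w_{tt}-\Delta w=\Phi$, with $\Phi:=-R_\theta(ay_t)$. Integrations by parts give
\begin{align*}
\frac d{dt}\int q\,\partial_\theta w\,w_t&=-\frac12\int\partial_\theta q\,(w_t^2+|\nabla w|^2)+\int\nabla q\cdot\big(|\nabla w|^2\theta-\partial_\theta w\,\nabla w\big)+\int q\,\partial_\theta w\,\Phi,\\
\frac d{dt}\int p\,w\,w_t&=\int p\,(w_t^2-|\nabla w|^2)-\int w\,\nabla p\cdot\nabla w+\int p\,w\,\Phi .
\end{align*}
The vector $|\nabla w|^2\theta-\partial_\theta w\,\nabla w$ has length $|\nabla w||\nabla^\perp w|$. Also,
\[
|w\nabla p\cdot\nabla w|\leq K\zeta^2|\nabla w|^2+4K|\nabla\zeta|^2w^2 .
\]
We add the two identities and use \eqref{qprop}. The terms in $\zeta^2|\nabla w|^2$ cancel, and we are left with
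\[
\frac d{dt}\int(pw+q\partial_\theta w)w_t\leq-E(w,w_t)+K\|\nabla w\|\|\nabla^\perp w\|+\kappa\|\Phi\|\|\nabla w\|+3K|w_t|_{2r}^2+\frac{4K}{r^2}|w|_{2r}^2 .
\]
We integrate with respect to $\sigma$ and use \eqref{parseval} and the Cauchy--Schwarz inequality. The first term on the right gives $-E+\frac12\|\Pi y_t\|^2$, where $\Pi y_t=-\Pi(ay)$. The second gives at most $\frac14\|\nabla y\|^2\leq\frac12E$. The third gives at most $\kappa\|ay_t\|\sqrt{2E}\leq\frac14E+2\kappa^2\|ay_t\|^2$. Thus
\begin{equation}\label{dotMtorus}
\dot M\leq-\frac E4+\Big(\frac12+2\kappa^2\Big)\|a\|_\infty\D_1+\int\Big(3K|R_\theta y_t|_{2r}^2+\frac{4K}{r^2}|R_\theta y|_{2r}^2\Big)d\sigma .
\end{equation}

\subsection{The nonlocal functionals $E_k$}

The last integral in \eqref{dotMtorus} is absorbed by means of an interior elliptic estimate. Let $\rho:=r/(2n)$. Let $\psi$ be a $\rho^{-1}$-Lipschitz function with values in $[0,1]$, equal to $1$ on $U_s$ and to $0$ outside $U_{s+\rho}$. For $v\in H^2(\Omega)$,
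\begin{align*}
\|\psi\nabla v\|^2&=-\int\psi^2v\Delta v-2\int\psi v\,\nabla\psi\cdot\nabla v,\\
\|\psi\nabla^2v\|^2&=\|\psi\Delta v\|^2+2\int\psi\big(\Delta v\,\nabla\psi\cdot\nabla v-\nabla^2v(\nabla\psi,\nabla v)\big).
\end{align*}
The first identity gives $\rho^2|\nabla v|_s^2\leq4|v|_{s+\rho}^2+2\rho^2|v|_{s+\rho}|\Delta v|_{s+\rho}$, hence $\rho|\nabla v|_s\leq2|v|_{s+\rho}+\frac12\rho^2|\Delta v|_{s+\rho}$. With $e:=\rho^{-1}|\nabla v|_{s+\rho}$, the second gives $(\|\psi\nabla^2v\|-e)^2\leq(\|\psi\Delta v\|+e)^2$, hence $|\nabla^2v|_s\leq|\Delta v|_{s+\rho}+2e$. Combining the two bounds,
\[
\rho^2|\partial_\theta^2v|_s\leq4|v|_{s+2\rho}+2\rho^2|\Delta v|_{s+2\rho}.
\]
Since $\partial_\theta$ commutes with $\Delta$, we can iterate this $n$ times when $v\in H^{2n}$:
\[
\rho^{2n}|\partial_\theta^{2n}v|_{2r}\leq6^n\max_{0\leq i\leq n}\rho^{2i}|\Delta^iv|_{3r}.
\]
We take $v=G^nh_k$ with $k\in\{-1,0\}$. As $\rho\leq1$, Lemma~\ref{lem:diss} yields
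\[
|R_\theta h_k|_{2r}\leq(24n^2/r^2)^n\,b_n\,\D_{2n+2}^{1/2}.
\]
Inserting this in \eqref{dotMtorus}, we obtain
\begin{equation}\label{B}
\dot M\leq-\frac E4+B\,\D_{2n+2},\qquad B:=\Big(\frac12+2\kappa^2\Big)\|a\|_\infty+\frac{7K}{r^2}\Big(\frac{24dn^2}{r^2}\Big)^{2n}b_n^2 .
\end{equation}

\subsection{The strict Lyapunov function}

Together, \eqref{dotEk}, \eqref{beta}, \eqref{Mbound} and \eqref{B} prove the following theorem. Its case $d=2$ answers the question in \cite{Coron}.

\begin{theorem}\label{th:torus}
Let $\Omega$ be a flat torus. Assume \eqref{hyp-a} and \eqref{gcc}, and let $r$ be as in \eqref{Tr}. With $M$ given by \eqref{Mtorus} and $B$ by \eqref{B}, the form
\[
V:=\sum_{k=0}^{2n+2}E_k+\frac{M}{B+2\kappa}
\]
is a strict Lyapunov function. More precisely,
\[
\frac E2\leq V\leq C_*E,\qquad \dot V\leq-\frac{V}{4C_*(B+2\kappa)},\qquad\text{where } C_*:=\frac12+\sum_{k=0}^{2n+2}\beta^{2k}.
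\]
\end{theorem}

\begin{remark}
The theorem also covers the Dirichlet problem on a box $\prod_i[0,L_i]$. One extends $y$ by odd reflections, and $a$ and $\omega$ by even reflections, and one assumes \eqref{gcc} on the resulting torus. For $d=1$ this condition holds for every nonempty $\omega$, and $R_\theta$ is the identity on odd functions. The term \eqref{Mtorus} then has the same form as the middle term of \eqref{coron}.
\end{remark}

\section{Construction of a strict Lyapunov function on compact manifolds}\label{sec:manifold}

In Sections~\ref{sec:escape}--\ref{sec:low} we assume that
\begin{equation}\label{smooth}
a\in C^\infty(\Omega),\qquad a\geq0,\qquad\text{every generalized ray of length $T$ meets }\{a>0\}.
\end{equation}
We return to \eqref{hyp-a}--\eqref{gcc} in Section~\ref{sec:final}. If $\partial\Omega=\emptyset$, everything that refers to the boundary is to be omitted. The letters $c,C$ denote positive constants independent of the state.

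\subsection{An escape function}\label{sec:escape}

We identify vectors and covectors. Let $S\Omega$ be the unit sphere bundle and $X$ the geodesic vector field. In a collar of the boundary we use normal coordinates $(x',x_d)$, where $x_d=\dist(x,\partial\Omega)$. The outward normal is $\nu=-\partial_{x_d}$, and
\[
|\xi|^2=\xi_d^2+R(x,\xi'),\qquad Xx_d=\xi_d,\qquad X\xi_d=A(x,\xi'):=-\tfrac12\partial_{x_d}R .
\]
The functions $Xx'$ and $X\xi'$ depend only on $(x,\xi')$. We put $\xi^*:=(\xi',-\xi_d)$. We fix a smooth cutoff $\phi(x_d)\in[0,1]$, supported in the collar and equal to $1$ near $\partial\Omega$.

A \emph{generalized ray} (\cite{MS}, \cite[Section 24.3]{Hor}) is a curve in $S\Omega$ with the following properties. Over the interior it is an integral curve of $X$. Its transversal contacts with $\partial\Omega$ are isolated, and at each of them an outward $\xi$ is replaced by $\xi^*$. At a tangential contact it is differentiable with velocity $X$, except that $\dot\xi_d=\max\{A,0\}$. We do not assume that a ray is determined by its initial point.

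Embed $S\Omega$ smoothly in a Euclidean space. A \emph{chain} is a finite succession of moves in $S\Omega$ of three kinds:
\begin{itemize}
\item following an integral curve of $X$ for some time;
\item an instantaneous reflection $\xi\mapsto\xi^*$, at a point where $x_d=0$ and $\xi_d<0$;
\item an instantaneous jump to any other point.
\end{itemize}
Its \emph{duration} is the total elapsed time. Its \emph{cost} is $\int a(x(t))\,dt$ plus the sum of the Euclidean lengths of the jumps. Reflections cost nothing.

\begin{lemma}\label{lem:chain}
There is $\eta_0>0$ such that every chain of duration $2T$ has cost at least $\eta_0$.
\end{lemma}
\begin{proof}
Suppose that there are chains $\varrho_k(t)$, $0\leq t\leq2T$, whose costs tend to $0$. For $\psi\in C^\infty(S\Omega)$, the increment of $\psi(\varrho_k)$ on a time interval equals $\int X\psi(\varrho_k)\,dt$, plus the contributions of the reflections, plus a term tending uniformly to $0$. For $\psi=\phi\xi_d$, the reflections contribute the nonnegative measure $\mu_k:=\sum2|\xi_d|\delta_t$. The masses of the $\mu_k$ are therefore bounded, and so are the total variations of the $\varrho_k$.

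By Helly's theorem we may assume that $\varrho_k$ converges pointwise to a curve $\varrho=(x,\xi)$ of bounded variation, and that $\mu_k\rightharpoonup\mu\geq0$. If $\psi$ is unchanged by reflections, then $\psi(\varrho_k)$ converges uniformly and $\psi(\varrho(t))-\psi(\varrho(s))=\int_s^tX\psi(\varrho)$. Hence $\varrho$ is an integral curve of $X$ over the interior, and $\mu$ is carried by $\{t:x(t)\in\partial\Omega\}$. Near the boundary, $x$ and $\xi'$ are Lipschitz, and $(x',\xi')$ is $C^1$ and obeys the geodesic equations. Moreover,
\[
\dot x_d=\xi_d,\qquad \dot\xi_d=A+\mu,\qquad \xi_d^2=1-R,\qquad \frac d{dt}\xi_d^2=2A\xi_d,
\]
where derivatives are taken in the sense of distributions. The functions $A$ and $\xi_d^2$ are Lipschitz in $t$.

Consider a contact with $\partial\Omega$ at a time in $(0,2T)$, and shift this time to $0$. If $\xi_d(0)\neq0$, the one-sided limits of $\xi_d$ both have modulus $|\xi_d(0)|$. Since $x_d\geq0$, the left limit is negative and the right limit is positive. The contact is thus an isolated reflection.

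If $\xi_d(0)=0$, the last equation gives first $|\xi_d|\leq C|t|$ and then
\[
\xi_d(t)^2=2A(0)x_d(t)+O(|t|^3).
\]
When $A(0)\leq0$, this implies $\xi_d=O(|t|^{3/2})$, so $\dot\xi_d(0)=0$. When $A(0)>0$, we have $\ddot x_d\geq A(0)/2$ near $0$, so $x_d>0$ for small $t\neq0$. Also $\mu(\{0\})=0$, because $\xi_d$ is continuous at $0$. Hence $\mu=0$ near $0$ and $\dot\xi_d(0)=A(0)$.

Thus $\varrho$ is a generalized ray on $(0,2T)$, and $\int a(x(t))\,dt=0$. This contradicts \eqref{smooth}.
\end{proof}

\begin{definition}
An admissible pair consists of a smooth vector field $Z$ such that $\langle Z,\nu\rangle\leq0$ on $\partial\Omega$, and of a family $(P_j)_{0\leq j\leq n}$ of differential operators with smooth real coefficients. Each $P_j$ has order at most $2j$ and, near $\partial\Omega$, contains no derivative in $x_d$. The symbol of the pair is the function
\[
\langle Z,\xi\rangle P(x,\xi)^2\ \text{ on }S\Omega,\qquad P(x,\xi):=\sum_jP_j(x,\xi),
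\]
where $P_j(x,\xi)$ is the part of order $2j$ of $P_j$, with $\partial$ replaced by $\xi$.
\end{definition}

Every even polynomial in $\xi$ with smooth coefficients, independent of $\xi_d$ near $\partial\Omega$, arises as such a $P$ for $n$ large enough.

\begin{lemma}\label{lem:escape}
There are $K>0$ and finitely many admissible pairs such that the sum $q$ of their symbols satisfies $Xq+Ka\geq1$ on $S\Omega$.
\end{lemma}
\begin{proof}
\emph{Step 1: a Lipschitz solution.} Let $K:=2T/\eta_0$ and
\[
q(x,\xi):=\sup\big\{\text{duration}-K\cdot\text{cost}\big\},
\]
where the supremum is over all chains ending at $(x,\xi)$. The empty chain gives $q\geq0$. Cutting a chain into pieces of duration $2T$ and a shorter remainder, we get $q\leq2T$ from Lemma~\ref{lem:chain}. By appending a jump, an integral curve or a reflection to a chain, we see that $q$ is Lipschitz, that $Xq+Ka\geq1$ a.e., and that
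\begin{equation}\label{refl}
q(x,\xi)\geq q(x,\xi^*)\qquad\text{if }x_d=0,\ \xi_d\geq0 .
\end{equation}
We now modify $q$ finitely many times, with an arbitrarily small loss in the lower bound on $Xq+Ka$ each time. Multiplying $K$ and all the fields $Z$ by $2$ at the end restores the bound $1$.

\emph{Step 2: polynomial dependence on $\xi$.} Replace $q$ by
\[
q_l(x,\xi):=\int_{S_x\Omega}k_l(\langle\xi,\theta\rangle)\,q(x,\theta)\,d\theta,\qquad k_l(s):=c_l(1+s)^l,
\]
where $c_l$ gives the kernel mass one. We have $Xq=\langle\xi,\nabla^hq\rangle$, where $\nabla^h$ is the horizontal gradient. Since parallel transport is an isometry of the fibres, $\nabla^h$ commutes with this averaging. Therefore
\[
Xq_l+Ka\geq1-\|\nabla^hq\|_\infty\int k_l(\langle\xi,\theta\rangle)\,|\xi-\theta|\,d\theta=1-o(1)\qquad(l\to\infty).
\]
Property \eqref{refl} is preserved because $k_l$ is increasing. Indeed, for $x_d=0$ and $\xi_d\geq0$,
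\[
q_l(x,\xi)-q_l(x,\xi^*)=\int_{\theta_d>0}\big[k_l(\langle\xi,\theta\rangle)-k_l(\langle\xi,\theta^*\rangle)\big]\big[q(x,\theta)-q(x,\theta^*)\big]d\theta\geq0 .
\]
The function $-q_l(x,-\xi)$ satisfies the same two inequalities as $q_l$. Taking the half-sum, we may assume that $q$ is an odd polynomial in $\xi$ with Lipschitz coefficients.

\emph{Step 3: smooth coefficients.} In the collar, substituting $1-R$ for $\xi_d^2$ gives
\[
q=q^0(x,\xi')+\xi_d\,q^1(x,\xi')\quad\text{on }S\Omega,
\]
where $q^0$ is an odd polynomial and $q^1$ an even polynomial in $\xi'$. By \eqref{refl}, $q^1\geq0$ on $\{x_d=0,\ R\leq1\}$. Adding a small positive multiple of $\phi\xi_d$ to $q$ makes $q^1>0$ there.

Next we mollify the coefficients in $x$, using a partition of unity on $\Omega$, local orthonormal frames, and kernels shifted towards the interior near $\partial\Omega$. The coefficients converge uniformly, so the positivity of $q^1$ is kept. As $q$ is Lipschitz and $X$ is smooth, the commutator of $X$ with the mollification, applied to $q$, tends uniformly to $0$. So we may assume that the coefficients are smooth.

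\emph{Step 4: decomposition.} Choose a cutoff $\phi_1(x_d)\in[0,1]$, equal to $1$ near $\partial\Omega$, such that $q^1>0$ whenever $x\in\operatorname{supp}\phi_1$ and $R\leq1$. Write
\[
q=\phi_1\xi_d\,q^1+\big[\phi_1q^0+(1-\phi_1)q\big].
\]
Let $\vartheta$ be a polynomial that is $C^1$-close to the square root on a compact interval of $(0,\infty)$ containing these values of $q^1$. The first term is $C^1$-close to $\phi_1\xi_d\,\vartheta(q^1)^2$, which is the symbol of an admissible pair with $Z=\phi_1\partial_{x_d}$.

The bracket is an odd polynomial, independent of $\xi_d$ near $\partial\Omega$. By a partition of unity, it is a finite sum of products $\langle Z,\xi\rangle e(x,\xi)$, where $Z$ is tangent to $\partial\Omega$ and $e$ is an even polynomial independent of $\xi_d$ near $\partial\Omega$. Each product is the sum of two admissible symbols:
\[
\langle Z,\xi\rangle e=\langle Z/4,\xi\rangle(e+1)^2+\langle-Z/4,\xi\rangle(e-1)^2.\qedhere
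\]
\end{proof}

\subsection{Multiplier terms}\label{sec:mult}

Fix an integer $n\geq1$ common to the pairs of Lemma~\ref{lem:escape}. Let $\Delta'$ be the Laplacian of $\partial\Omega$, acting on $x'$. To control boundary traces, we add for each $j=1,\dots,n$ the pair
\begin{equation}\label{extra}
Z=\eta\phi\,\partial_{x_d},\qquad P_j=\phi\,(1-\Delta')^j,\qquad P_i=0\ \text{ for }i\neq j .
\end{equation}
From now on $q$ is the sum of the symbols of all the pairs. We fix $\eta>0$ so small that
\begin{equation}\label{positive}
Xq+p\geq\tfrac14\ \text{ on }S\Omega,\qquad\text{where } p:=Ka-\tfrac12 .
\end{equation}
To each pair we attach the functions $z:=\sum_jP_jh_{2j}$ and $\tilde z:=\sum_jP_jh_{2j-1}$. We define
\begin{equation}\label{Mgen}
M(f,g):=\int_\Omega p\,fg+\sum_{\text{pairs}}\int_\Omega\Big(Zz+\frac12(\dive Z)z\Big)\tilde z .
\end{equation}

We need three consequences of elliptic regularity. First, \eqref{prim} gives
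\begin{equation}\label{reg}
\|h_k\|_{H^{k+1}}\leq C_k\sqrt E\quad(k\geq-1),\qquad \|h_k\|_{H^k}\leq C_k\sqrt{E_1}\quad(k\geq0),
\end{equation}
where the second bound is the first one applied to $\A^{-1}(f,g)$. In particular $|M|\leq CE$ and $\|z\|\leq C\sqrt{E_1}$. Second, let $u:=h_{2n}$. Since $h_{2j}=\Delta h_{2j+2}-ah_{2j+1}$, a descending induction gives
\begin{equation}\label{replace}
\|h_{2j}-\Delta^{n-j}u\|_{H^{2j+1}}\leq C\sqrt{E_1}\qquad(0\leq j\leq n).
\end{equation}
Third,
\begin{equation}\label{source}
\|ah_{2j-1}\|_{H^{2j}}\leq C\big(\sqrt{\D_0}+\sqrt{E_1}\big)\qquad(0\leq j\leq n).
\end{equation}
This is clear for $j=0$. It follows for $j\geq1$ by induction and \eqref{reg}, because $ah_{2j-1}\in H^1_0$ and
\[
\Delta(ah_{2j-1})=ah_{2j-3}+a^2h_{2j-2}+[\Delta,a]h_{2j-1}.
\]

\begin{lemma}\label{lem:dotM}
One has $\dot M\leq-cE+C(\D_0+E_1)$.
\end{lemma}
\begin{proof}
\emph{Step 1: the multiplier identity.} Along a strong solution, $z\in C^0(H^2)\cap C^1(H^1)\cap C^2(L^2)$ and $z_t=\tilde z$. Since the $P_j$ are tangential, $z=z_t=0$ on $\partial\Omega$. Also,
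\[
z_{tt}-\Delta z=\sum_j[P_j,\Delta]h_{2j}-\sum_jP_j(ah_{2j-1}).
\]
Let $\hat Z:=Z+\frac12\dive Z$. Then $\int z_t\hat Zz_t=0$, and Green's formula gives
\begin{multline*}
\frac d{dt}\int z_t\hat Zz=\frac12\int_{\partial\Omega}\langle Z,\nu\rangle(\partial_\nu z)^2-\int\langle\nabla_{\nabla z}Z,\nabla z\rangle\\
-\frac12\int z\langle\nabla\dive Z,\nabla z\rangle+\int(z_{tt}-\Delta z)\hat Zz .
\end{multline*}
All the boundary terms are nonpositive. Those of the pairs \eqref{extra} add up to $-\frac\eta2\mathcal B$, where
\[
\mathcal B:=\sum_{j=1}^n\|(1-\Delta')^j\partial_\nu h_{2j}\|_{L^2(\partial\Omega)}^2=\sum_{j=1}^n\|\partial_\nu h_{2j}\|^2_{H^{2j}(\partial\Omega)}.
\]
Furthermore,
\[
\frac d{dt}\int pyy_t=K\D_0-\frac12\|y_t\|^2-\int p|\nabla y|^2-\int y\big(\langle\nabla p,\nabla y\rangle+pay_t\big).
\]
We sum these identities and use \eqref{reg} and \eqref{source}:
\begin{equation}\label{dotMgen}
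\dot M\leq-\frac12\|y_t\|^2-Q-\frac\eta2\mathcal B+K\D_0+C\sqrt E\big(\sqrt{\D_0}+\sqrt{E_1}\big),
\end{equation}
where
\[
Q:=\int p|\nabla h_0|^2+\sum_{\text{pairs}}\int\Big(\langle\nabla_{\nabla z}Z,\nabla z\rangle-(Zz)\sum_j[P_j,\Delta]h_{2j}\Big).
\]

\emph{Step 2: the interior term.} The expression $Q$ is a continuous quadratic form of $(h_{2j})_j\in\prod_jH^{2j+1}$. Let $Q_0(u)$ be obtained from it by replacing each $h_{2j}$ by $\Delta^{n-j}u$. By \eqref{reg} and \eqref{replace},
\begin{equation}\label{QQ0}
|Q-Q_0(u)|\leq C\sqrt{EE_1}.
\end{equation}
The integrand of $Q_0$ is a quadratic form in the derivatives of $u$ of order at most $2n+1$. Its principal symbol is found by keeping the products of two derivatives of order $2n+1$ and replacing $\partial$ by $\xi$. With this convention $[P_j,\Delta]$ has symbol $-2XP_j$. Since $X\langle Z,\xi\rangle=\langle\nabla_\xi Z,\xi\rangle$, the principal symbol of $Q_0$ on $S\Omega$ is
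\[
p+\sum_{\text{pairs}}\Big(P^2X\langle Z,\xi\rangle+2\langle Z,\xi\rangle P\,XP\Big)=p+Xq .
\]
It is positive by \eqref{positive}. G\aa rding's inequality therefore gives $Q_0(v)\geq c\|v\|^2_{H^{2n+1}}-C\|v\|^2$ for all $v\in H_0^{2n+1}(\Omega)$. By the trace theorem \cite{LM}, there is such a $v$ with
\[
\|u-v\|_{H^{2n+1}}\leq C\tau,\qquad \tau:=\sum_{k=0}^{2n}\|\partial_{x_d}^ku\|_{H^{2n+1/2-k}(\partial\Omega)}.
\]
Hence
\begin{equation}\label{garding}
Q_0(u)\geq c\|u\|^2_{H^{2n+1}}-C\|u\|^2-C\tau^2\geq c'\|\nabla y\|^2-C'E_1-C\tau^2,
\end{equation}
where the last step uses \eqref{reg} and \eqref{replace} with $j=0$.

\emph{Step 3: the traces.} In the collar, $\partial_{x_d}^2$ equals $\Delta$ plus a multiple of $\partial_{x_d}$ plus a tangential operator of order two. By induction on $k$, the function $\partial_{x_d}^ku$ is a sum of tangential operators of order at most $k-2i$ applied to $\Delta^iu$, and of order at most $k-2i-1$ applied to $\partial_{x_d}\Delta^iu$. Thus
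\begin{align*}
\tau&\leq C\sum_{j=0}^n\|\Delta^{n-j}u\|_{H^{2j+1/2}(\partial\Omega)}+C\sum_{j=1}^n\|\partial_\nu\Delta^{n-j}u\|_{H^{2j-1/2}(\partial\Omega)}\\
&\leq C\sqrt{E_1}+C\sum_{j=1}^n\|\partial_\nu h_{2j}\|_{H^{2j-1/2}(\partial\Omega)},
\end{align*}
by \eqref{replace} and because $h_{2j}=0$ on $\partial\Omega$. The last norms are half a derivative weaker than those in $\mathcal B$. Moreover, $\|\partial_\nu h_{2j}\|_{L^2(\partial\Omega)}\leq C\|h_{2j}\|_{H^2}\leq C\sqrt{E_1}$ for $j\geq1$. By interpolation, $\tau^2\leq\eta'\mathcal B+C_{\eta'}E_1$ for every $\eta'>0$.

We insert \eqref{QQ0} and \eqref{garding} in \eqref{dotMgen}, and choose $\eta'$ so small that the total coefficient of $\mathcal B$ is nonpositive. The Young inequality completes the proof.
\end{proof}

\begin{remark}
Each term of \eqref{Mgen} is a classical multiplier term, applied to $z$ instead of $y$. The pairs \eqref{extra} are the multipliers used to prove hidden regularity of normal derivatives; see \cite{Lions} for both. A strict form of the reflection inequality \eqref{refl} is part of the definition of escape functions in \cite{MRS}. Taking a supremum over chains with penalized jumps is an idea from the theory of chain recurrence \cite{Conley}.
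\end{remark}

\subsection{The nonlocal functionals $E_k$}\label{sec:low}

The remainder $E_1$ in Lemma~\ref{lem:dotM} is not localized in the damping region. To absorb it we use the following spectral inequality \cite{LR,LZ,JL}. For every nonempty open set $\omega_0\subset\Omega$ there is $C_0>0$ such that
\begin{equation}\label{spectral}
\|\pi_\lambda v\|\leq C_0e^{C_0\lambda}\|\pi_\lambda v\|_{L^2(\omega_0)}\qquad(\lambda>0,\ v\in L^2),
\end{equation}
where $\pi_\lambda$ is the spectral projection of $-\Delta$, with Dirichlet conditions, associated with $[0,\lambda^2]$.

\begin{lemma}\label{lem:low}
For every $\epsilon>0$ there are $N$ and $C_\epsilon$ such that $E_1\leq\epsilon E+C_\epsilon\D_N$ on $H$.
\end{lemma}
\begin{proof}
Take $\omega_0:=\{a>\|a\|_\infty/2\}$, a set to which Lemma~\ref{lem:diss} applies. Let $v\in H^1_0$ with $\Pi v=0$. By \eqref{spectral},
\[
\|\pi_\lambda v\|\leq\lambda^{2j}\|\pi_{2\lambda}G^jv\|\leq C_0e^{2C_0\lambda}\big(\lambda^{2j}\|G^jv\|_{L^2(\omega_0)}+4^{-j}\|v\|\big).
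\]
Choose $j$ such that $4^j\geq2C_0e^{2C_0\lambda}$. Since $\|v-\pi_\lambda v\|\leq\lambda^{-1}\|\nabla v\|$, we get
\[
\|v\|\leq2\lambda^{-1}\|\nabla v\|+(2\lambda)^{2j}\|G^jv\|_{L^2(\omega_0)}.
\]
We apply this to $(1-\Pi)h_0$ and $(1-\Pi)h_1$. By Lemma~\ref{lem:diss} and the last identity in \eqref{prim},
\[
\|h_0\|+\|h_1\|\leq C\lambda^{-1}\sqrt E+C_\lambda\sqrt{\D_{2j+3}},
\]
with $C$ independent of $\lambda$. Finally, $2E_1=\|h_0\|^2-\int h_1(g+af)\leq C(\|h_0\|+\|h_1\|)\sqrt E$. It suffices to take $\lambda$ large and $N:=2j+3$.
\end{proof}

\subsection{The strict Lyapunov function}\label{sec:final}

\begin{theorem}\label{th:manifold}
Let $\Omega$ be a smooth compact connected Riemannian manifold, with or without boundary.
\begin{enumerate}
\item Assume \eqref{smooth}, and let $M$ be given by \eqref{Mgen}. For $N$ large enough, and then $\varepsilon>0$ small enough,
\begin{equation}\label{Vgen}
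V:=\sum_{k=0}^NE_k+\varepsilon M
\end{equation}
is a strict Lyapunov function.
\item Assume only \eqref{hyp-a} and \eqref{gcc}. Choose $\chi\in C^\infty(\Omega;[0,1])$ with $\{\chi>0\}=\omega$, and let $W$ be the function \eqref{Vgen} built for the damping $\chi$. If $\partial\Omega=\emptyset$, extend $W$ to $H^1\times L^2$ so that it is unchanged when a constant is added to $f$. There is $C_\chi>0$, independent of $a$, such that
\begin{equation}\label{Vrough}
V:=W+C_\chi\big(\amin^{-1}+\|a\|_\infty\big)E
\end{equation}
is a strict Lyapunov function for the damping $a$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:dotM} and~\ref{lem:low} give $\dot M\leq-cE+C\D_N$ for $N$ large. Choose $\varepsilon$ such that $\varepsilon C\leq1$ and $\varepsilon|M|\leq E/2$. By \eqref{dotEk} and \eqref{beta}, the form \eqref{Vgen} is equivalent to $E$ and satisfies $\dot V\leq-\varepsilon cE$. This proves the first part.

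For the second part, note that $W$ is equivalent to $E$, and that constants are stationary solutions when $\partial\Omega=\emptyset$. Hence, for all $(f,g)\in(H^2\cap H^1_0)\times H^1_0$ and $\Phi\in L^2$,
\[
W'(f,g)(g,\Delta f-\chi g+\Phi)\leq-cE+C\|\Phi\|\sqrt E\leq-\frac c2E+C_\chi\|\Phi\|^2 .
\]
Take $\Phi=(\chi-a)g$. We have $(\chi-a)^2\leq\chi^2+a^2\leq(\amin^{-1}+\|a\|_\infty)a$. Together with \eqref{energy}, this gives $\dot V\leq-cE/2$.
\end{proof}

\begin{remark}
The last computation takes place at a fixed time, and \eqref{Vrough} depends on $a$ only through $\omega$ and the two bounds on $a$. So a single function $V$ serves for all coefficients $a(t,x,y_t)$ satisfying \eqref{hyp-a} with the same $\omega$ and the same bounds. If a force $e(t,x)$ is added to the equation, then $\dot V\leq-\gamma V+C\|e(t)\|^2$ along strong solutions, for some $\gamma,C>0$. Adding a large multiple of the energy to handle a change of damping is a standard device; see \cite{MCP}.
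\end{remark}

\section{Local strict Lyapunov functions}\label{sec:local}

A \emph{local form of order $m$} is the integral over $\Omega$ of a quadratic form, with bounded measurable coefficients, in the derivatives of $f$ up to order $m+1$ and those of $g$ up to order $m$. On an interval, \cite{Coron} provides a local strict Lyapunov function of order $1$, and reports that none of order $0$ was found.

\subsection{Existence for regular solutions}

\begin{theorem}\label{th:local}
Assume \eqref{smooth}. There are an integer $m$, a constant $\gamma>0$ and a local form $V_{\mathrm s}$ of order $m$, with smooth coefficients, with the following properties. On $D(\A^m)$, $V_{\mathrm s}$ is equivalent to $\|f\|^2_{H^{m+1}}+\|g\|^2_{H^m}$. Along every solution starting in $D(\A^m)$, $e^{\gamma t}V_{\mathrm s}$ is nonincreasing.
\end{theorem}
\begin{proof}
As in \cite[Section 4]{Coron}, we apply $V$ to a time derivative of the solution. Let $V$ be given by \eqref{Vgen}, let $m:=\max\{N,2n\}$, and let $V_{\mathrm s}:=V\circ\A^m$. Set
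\[
y^{(0)}:=f,\qquad y^{(1)}:=g,\qquad y^{(j+2)}:=\Delta y^{(j)}-ay^{(j+1)}.
\]
The primitives of $\A^m(f,g)$ are $h_k=y^{(m-k)}$ for $-1\leq k\leq m$. As $y^{(j)}$ involves at most $j$ derivatives of $f$ and $j-1$ derivatives of $g$, the form $V_{\mathrm s}$ is local of order $m$. This also gives the upper bound. The lower bound follows from \eqref{reg} with $k=m$ and $k=m-1$. The decay holds because $\A^m$ commutes with the semigroup.
\end{proof}

\subsection{The order cannot be bounded in dimension two}

\begin{theorem}\label{th:order}
Let $\Omega=\R^2/\mathbb Z^2$ and $m\geq0$. There is a smooth damping satisfying \eqref{hyp-a} and \eqref{gcc} with the following property. If $V$ is the sum of a local form of order $m$ and of a quadratic form continuous for the $H^m\times H^{m-1}$ norm, then there is no $c>0$ such that
\begin{equation}\label{impossible}
\dot V\leq-c\big(\|f\|^2_{H^{m+1}}+\|g\|^2_{H^m}\big)\quad\text{for all smooth }(f,g)\in H.
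\end{equation}
\end{theorem}

The case $m=0$ shows that first-order multipliers and the terms $E_k$ alone could not have answered the question in \cite{Coron}.

\begin{proof}
\emph{Step 1: a network of segments.} We construct a nonempty finite family of oriented segments $e$, with endpoints $e^\pm$, directions $\theta_e$ and weights $w_e>0$, whose union $\Sigma$ contains no complete geodesic, and such that
\begin{equation}\label{balance}
\sum_ew_e\big(b(e^+,\theta_e)-b(e^-,\theta_e)\big)=0
\end{equation}
whenever $b(x,\cdot)$ is, for each $x$, a polynomial of degree at most $2m+2$. We use iterated differences, as in the theory of box splines \cite{BHR}.

Take $J:=4m+6$ pairwise nonparallel vectors $v_i\in\mathbb Q^2$ with $\sum|v_i|<1/4$, and let $\theta_i:=v_i/|v_i|$. The restrictions to the circle of the polynomials $P$ of degree at most $2m+2$ form a space of dimension $4m+5$. So there is $(c_i)\neq0$ with $\sum_ic_iP(\theta_i)=0$ for all such $P$. For $I\subset\{1,\dots,J\}$, let $v_I:=\sum_{j\in I}v_j$. For each $i\notin I$, give the segment $[v_I,v_I+v_i]$ the signed weight $(-1)^{|I|}c_i$. The left side of \eqref{balance} is then
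\[
-\sum_I(-1)^{|I|}\sum_ic_i\,b(v_I,\theta_i)=0 .
\]

These segments lie on finitely many oriented closed geodesics, and on each of them the total weight is a step function. The weighted length measure of the segments of direction $\theta_i$ is $c_i$ times the convolution of the length measure on $[0,v_i]$ with all the $\delta_0-\delta_{v_j}$, $j\neq i$. If $c_i\neq0$, it is nonzero, since its Fourier transform in $\R^2$ is a product of nonzero entire functions. It is supported in a disc of radius $1/4$. So at least one of the step functions is not constant.

On each closed geodesic, subtract from the step function its essential minimum. This preserves \eqref{balance}, because a constant weight on a closed geodesic gives a telescoping sum. Keep the segments of positive weight. Each of the closed geodesics now has a gap, so $\Sigma$ contains no complete geodesic.

By compactness, $\omega:=\{\dist(\cdot,\Sigma)>2\epsilon\}$ satisfies \eqref{gcc} for some $\epsilon>0$ and $T>0$. Let $a\geq0$ be smooth, equal to $1$ on $\omega$ and to $0$ on $\{\dist(\cdot,\Sigma)\leq\epsilon\}$.

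\emph{Step 2: wave packets.} Suppose that \eqref{impossible} holds. Fix a nonzero $\psi\in C_c^\infty(B(0,\min\{\epsilon,1/4\}))$. For a segment $e$ of length $|e|$ and for $0\leq t\leq|e|$, let $x_t:=e^-+t\theta_e$ and
\[
y^\lambda(t,x_t+x):=\lambda^{-m-1}\psi(x)\cos(\lambda\theta_e\cdot x),
\]
extended by zero. Then $ay^\lambda=0$ and $\int y_t^\lambda=0$, so $(y^\lambda,y_t^\lambda)\in H$. Moreover, $y^\lambda_{tt}-\Delta y^\lambda$ is minus the second derivative of $y^\lambda$ in the direction orthogonal to $\theta_e$, and is thus $O(\lambda^{-1})$ in $H^m$. The solution of \eqref{wave} with the same initial data therefore differs from $y^\lambda$ by $O(\lambda^{-1})$ in $H^{m+1}\times H^m$ on $[0,|e|]$.

As $\lambda\to\infty$, this solution tends to $0$ in $H^m\times H^{m-1}$, while its $H^{m+1}\times H^m$ norm stays bounded away from $0$. By the Riemann--Lebesgue lemma, the value of $V$ at time $t$ tends to $b(x_t,\theta_e)$, where
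\[
b(x,\theta):=\frac12\int b_0(x+x',\theta)\psi(x')^2dx'.
\]
Here $b_0$ is the top-order part of the local integrand, with $\partial^\alpha f$ replaced by $\theta^\alpha$ for $|\alpha|=m+1$, and $\partial^\alpha g$ by $-\theta^\alpha$ for $|\alpha|=m$. So $b$ is a polynomial in $\theta$ of degree at most $2m+2$, and it does not depend on $e$. Integrating \eqref{impossible} in time and passing to the limit gives $b(e^+,\theta_e)<b(e^-,\theta_e)$ for every $e$. This contradicts \eqref{balance}.
\end{proof}

\subsection{A nonlocal term is needed in dimension one}

\begin{theorem}\label{th:oned}
Let $\Omega=[0,L]$. Assume that $a$ vanishes outside $I:=[x_*-\ell,x_*+\ell]$, where $\ell>0$ and $[x_*-6\ell,x_*+6\ell]\subset[0,L]$. Then no local form of order $0$ whose coefficients of $fg$ and $f_xg$ belong to $C^1([0,L])$ is a strict Lyapunov function.
\end{theorem}
\begin{proof}
Suppose that $V$ is such a strict Lyapunov function. Call these two coefficients $p$ and $q$, and let $\alpha:=p+q'/2$. At the states $(f,0)$ with $f\in H^2\cap H^1_0$ we have $\dot V=\int(pf+qf_x)f_{xx}$. Hence
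\begin{equation}\label{fblock}
\int_0^L\big(\alpha f_x^2+p'ff_x\big)dx-\frac12\big[qf_x^2\big]_0^L\geq c\|f_x\|^2 .
\end{equation}
Rapidly oscillating $f$ give $\alpha\geq0$. Functions that are small in $H^1$, with slope $1$ at one endpoint and $0$ at the other, give $q(0)\geq0\geq q(L)$. Thus $\int\alpha\leq\int p$. At the states $(0,g)$ with $g\in C_c^\infty((0,L)\setminus I)$ we have $\dot V=\int(2p-\alpha)g^2$. Thus $p\leq\alpha/2$ outside $I$.

With $s:=|x-x_*|$, define
\[
f(x):=\begin{cases}
\sqrt{\ell^2+s^2},& s\leq\ell,\\
2\ell\sin\big(\frac\pi4+\frac{s-\ell}{2\ell}\big),&\ell\leq s\leq(1+\frac{3\pi}2)\ell,\\
0,&\text{otherwise.}
\end{cases}
\]
Then $f\in H^1_0$, and $ff_x$ is Lipschitz with compact support in $(0,L)$. Its derivative $\mu:=(ff_x)_x$ satisfies $\mu=1$ on $I$, and $\mu\leq1$ and $f_x^2\leq(1+\mu)/2$ a.e. in $(0,L)$. Therefore
\[
-\int p'ff_x=\int p-\int(1-\mu)p\geq\int\alpha-\frac12\int(1-\mu)\alpha\geq\int\alpha f_x^2 .
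\]
But \eqref{fblock}, without its boundary term, extends from $C_c^\infty(0,L)$ to $H^1_0$ by density. For this $f$ it gives $0\geq c\|f_x\|^2$, a contradiction.
\end{proof}

\section{Conclusion and perspectives}\label{sec:conclusion}

Under \eqref{hyp-a} and \eqref{gcc}, finitely many time primitives and multiplier terms turn the energy into a strict Lyapunov function on every smooth compact connected manifold, closed or with Dirichlet conditions. This gives a multiplier proof of the stabilization theorem of \cite{RT,BLR} for interior damping, with closed formulas on flat tori. The following questions are not settled here.
\begin{enumerate}
\item Size of the constants. For $d\geq2$, the rate in Theorem~\ref{th:torus} deteriorates faster than any power of $r$ as $r\to0$, and we do not claim that it is close to optimal. Can a Lyapunov function give a polynomial dependence? On general manifolds, closed formulas would require a quantitative form of Lemma~\ref{lem:chain}.
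\item Other boundary conditions. Lemma~\ref{lem:dotM} uses the sign of the boundary term for Dirichlet data. Neumann conditions and boundary damping need a different argument.
\item Rough dampings. Is there an explicit Lyapunov function for the dampings of \cite{JS}, which need not be bounded away from zero on any open set?
\item Minimal order. What is the least $m$ in Theorem~\ref{th:local} for a given geometry?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{BLR} C. Bardos, G. Lebeau, J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, \emph{SIAM J. Control Optim.} 30 (1992), 1024--1065.
\bibitem{BHR} C. de Boor, K. H\"ollig, S. Riemenschneider, \emph{Box Splines}, Springer, 1993.
\bibitem{Conley} C. Conley, \emph{Isolated Invariant Sets and the Morse Index}, CBMS Regional Conf. Ser. in Math. 38, AMS, 1978.
\bibitem{Coron} J.-M. Coron, Strict Lyapunov function for the one-dimensional linear wave equation with a locally distributed damping, arXiv:2607.13811 (2026).
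\bibitem{Datko} R. Datko, Extending a theorem of A. M. Liapunov to Hilbert space, \emph{J. Math. Anal. Appl.} 32 (1970), 610--616.
\bibitem{GJM} W. Green, B. Jaye, M. Mitkovski, Uncertainty principles associated to sets satisfying the geometric control condition, arXiv:1912.05077 (2019).
\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators III}, Springer, 1985.
\bibitem{JS} B. Jaye, R. Sethi, Quantitative uniqueness and rough damping on $\T^2$, arXiv:2608.27544 (2026).
\bibitem{JL} D. Jerison, G. Lebeau, Nodal sets of sums of eigenfunctions, in \emph{Harmonic Analysis and Partial Differential Equations}, Univ. Chicago Press, 1999, 223--239.
\bibitem{LL} C. Laurent, M. L\'eautaud, Uniform observability estimates for linear waves, \emph{ESAIM Control Optim. Calc. Var.} 22 (2016), 1097--1136.
\bibitem{LR} G. Lebeau, L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.
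\bibitem{LZ} G. Lebeau, E. Zuazua, Null-controllability of a system of linear thermoelasticity, \emph{Arch. Rational Mech. Anal.} 141 (1998), 297--329.
\bibitem{Lions} J.-L. Lions, \emph{Contr\^olabilit\'e exacte, perturbations et stabilisation de syst\`emes distribu\'es}, Tome 1, Masson, 1988.
\bibitem{LM} J.-L. Lions, E. Magenes, \emph{Probl\`emes aux limites non homog\`enes et applications}, Vol. 1, Dunod, 1968.
\bibitem{MCP} S. Marx, Y. Chitour, C. Prieur, Stability analysis of dissipative systems subject to nonlinear damping via Lyapunov techniques, arXiv:1808.05370 (2018).
\bibitem{MS} R. Melrose, J. Sj\"ostrand, Singularities of boundary value problems I, \emph{Comm. Pure Appl. Math.} 31 (1978), 593--617.
\bibitem{Miller} L. Miller, Escape function conditions for the observation, control, and stabilization of the wave equation, \emph{SIAM J. Control Optim.} 41 (2002), 1554--1566.
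\bibitem{MRS} C. Morawetz, J. Ralston, W. Strauss, Decay of solutions of the wave equation outside nontrapping obstacles, \emph{Comm. Pure Appl. Math.} 30 (1977), 447--508.
\bibitem{RT} J. Rauch, M. Taylor, Exponential decay of solutions to hyperbolic equations in bounded domains, \emph{Indiana Univ. Math. J.} 24 (1974), 79--86.
\end{thebibliography}

\end{document}
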